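# The smallest detectable differential test functioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In item response theory, differential test functioning (DTF) can be quantified by the amount $\Delta$ by which differential item functioning (DIF) distorts a naive comparison of latent group means. The hypothesis $\Delta=0$ is true when no item has DIF, but also when DIF cancels over items. This paper asks how large $\Delta$ must be before any statistical test can distinguish it from cancellation. Three results are given under the usual normal approximation.

First, if up to $s_0$ of $m$ items have DIF under the null and up to $s_1$ under the alternative, DTF is testable exactly when $s_0+s_1\le m$. The optimal error exponent is found for exchangeable errors. Second, long assessments have a sharp detection boundary. With $n$ respondents, DIF proportions $\epsilon_0,\epsilon_1$, and item-specific standard error $\sigma/\sqrt n$, it is

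$$|\Delta|=\frac{2\sigma}{\sqrt{n\log m}}\arcsin\sqrt{\frac{\epsilon_0\epsilon_1}{(1-\epsilon_0)(1-\epsilon_1)}}.$$

Third, the boundary is extended to the unequal and correlated errors of the two-parameter logistic model. A by-product is the exact minimax constant for estimating a normal location under mean-shift contamination, which sharpens the known rate.

## 1 Introduction

DTF has usually been assessed by comparing expected test scores over groups (e.g., Chalmers et al., 2016; Raju et al., 1995). Halpin (2024b) instead defines it through impact, the standardized group-mean difference on the latent trait. Each item supplies its own value of impact, and the effect size $\Delta$ is the gap between the mean of these values and the value shared by the items without DIF. He estimates the shared value by robust scaling (Halpin, 2024a) and proposes a Wald test of $\Delta=0$.

As Halpin points out, this null hypothesis includes DIF cancellation. His simulations, however, examine Type I error only in the absence of DIF. They also show that a test supplied with the true DIF pattern is much more powerful than the feasible tests, which he interprets as room for improvement. This raises a question that does not appear to have been asked. If a test must keep its level under every pattern of cancellation, what is the smallest DTF that it can detect?

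This paper answers the question, including the leading constant. With $n$ respondents and $m$ items, knowing the DIF pattern permits detection at order $(nm)^{-1/2}$. When the pattern is unknown and involves a fixed proportion of items, the order is $(n\log m)^{-1/2}$. Thus much of the apparent room for improvement cannot be used. It is also shown that the Type I error of the Wald test can approach one under cancellation, a failure of uniformity like those in post-selection inference (Guo, 2023; Leeb & Pötscher, 2005).

The closest earlier work concerns normal observations that share a mean except for some arbitrarily shifted ones (e.g., Cai & Jin, 2010). Kotekal and Gao (2023) linked the average shift, which corresponds to $\Delta$, to robust estimation of the shared mean. Kotekal and Gao (2024) found the minimax rate for that mean. Wang et al. (2026) found the optimal order of confidence intervals that adapt to the proportion of shifted observations. The last two papers assume independent errors with a common variance, leave constant factors unspecified, and do not require the shifts to cancel. For fixed proportions, the present paper removes these three limitations. Its upper bound builds on their Fourier method. The main new step is a lower bound that matches it exactly.

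The next section states the testing problem. Results for a fixed and a growing number of items follow, together with an optimal test and a numerical illustration. Proofs are given in the Appendix.

## 2 DTF and DIF cancellation

Consider the two-parameter logistic (2PL) model, calibrated separately in two independent groups:

$$\operatorname{logit}P_{gj}(\theta)=a_{gj}\theta+b_{gj},\qquad \theta\sim N(0,1),$$

where $g=1,2$ indexes groups and $j=1,\dots,m$ indexes items. Halpin's item-level scaling functions are

$$\delta_j=\frac{b_{1j}-b_{2j}}{\sqrt{(a_{1j}^2+a_{2j}^2)/2}}=\delta_0+c_j .$$

Here $\delta_0$ is impact, and $c_j=0$ for an invariant item. In what follows, an item is counted as having DIF when $c_j\ne0$. Under its intended interpretation, the effect size is

$$\Delta=\frac1m\sum_j\delta_j-\delta_0=\frac1m\sum_jc_j .$$

The results concern procedures based on the estimates $\hat\delta_j$, under the normal approximation that underlies the Wald test:

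$$\hat{\boldsymbol\delta}\sim N(\boldsymbol\delta,\Sigma/n),\tag{1}$$

with $\Sigma$ known and positive definite. Equation (1) describes the maximum likelihood estimates in the limit $n\to\infty$ with DIF of order $n^{-1/2}$. In that limit, $\Sigma$ is evaluated at a parameter value without DIF.

The hypotheses consist of the vectors $\boldsymbol\delta=\delta_0\mathbf 1+\mathbf c$ such that:

- $H_0$: at most $s_0$ items have DIF, and $\Delta=0$.
- $H_1$: at most $s_1$ items have DIF, and $|\Delta|\ge d$.

Impact, the identity of the items with DIF, and the sizes of their effects are otherwise unrestricted. The analyst chooses $s_0$, whereas $s_1$ describes the situations in which power is evaluated. The difficulty of the problem is measured by the smallest attainable sum of error rates,

$$R(d)=\inf_{\text{tests}}\Big\{\sup_{H_0}\Pr(\text{reject})+\sup_{H_1}\Pr(\text{accept})\Big\}.$$

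A useful special case is that of *exchangeable errors*, $\Sigma=\sigma^2I+\kappa\mathbf 1\mathbf 1^\top$ with fixed $\sigma>0$ and $\kappa\ge0$. The second term represents sampling error shared by all items. Even in this case, the existing test does not keep its level on $H_0$.

**Proposition 1.** *Assume exchangeable errors and $s_0/m\to\epsilon_0>0$. Compute Halpin's Wald test from a global minimizer of the bi-square loss, with tuning parameter $k/\sqrt n$ for any fixed $k>0$. There are points of $H_0$, with $\sqrt n\max_j|c_j|$ bounded, along which its rejection probability tends to one as $m\to\infty$.*

The reason is that DIF can cancel in the mean without cancelling in the robust estimate. The resulting bias does not decrease with $m$, but the standard error does. The following sections establish what a valid test can achieve.

## 3 Detecting DTF with a fixed number of items

**Theorem 1.** *Fix $m$, $\Sigma$, $d>0$, and $1\le s_0,s_1\le m-1$.*

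*(a) If $s_0+s_1>m$, then $R(d)=1$ for every $n$. Otherwise $R(d)\to0$ as $n\to\infty$.*

*(b) If $s_0+s_1\le m$ and errors are exchangeable, then*

$$\lim_{n\to\infty}-\frac1n\log R(d)=\frac{d^2}{8\sigma^2}\,\frac{m(m-s)}{s},\qquad s=s_0+s_1-1 .$$

If the $s_1$ items with DIF were known, the efficient estimate of $\Delta$ would have variance $\sigma^2s_1/\{nm(m-s_1)\}$. This gives the same exponent with $s=s_1$. Not knowing the pattern therefore costs as much as having $s_0-1$ further items with DIF.

The theorem includes the case $s_0=s_1=m/2$, in which impact is not identified. Halpin observed good power there because the two modes were equidistant from the naive estimate, and he suspected an artifact of his design. The equidistance is in fact forced. If two values are each shared by half of the items, the mean is their midpoint, so $|\Delta|$ remains identified.

For fixed $m$, a valid test is easy to describe. The set $H_0$ is a union of $s_0$-dimensional subspaces, so the squared Mahalanobis distance from $\hat{\boldsymbol\delta}$ to $H_0$ is stochastically bounded by $\chi^2_{m-s_0}$ under the null.

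## 4 Detecting DTF with many items

Theorem 1 applies when $d$ is large relative to the item-level standard errors. To find the smallest detectable effect, now let $m\to\infty$. Write $Q=I-\mathbf 1\mathbf 1^\top/m$, and assume the following.

- **A1.** $s_0/m\to\epsilon_0>0$ and $s_1/m\to\epsilon_1>0$, with $\epsilon_0+\epsilon_1<1$.
- **A2.** There is a matrix $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$, with all $\sigma_j$ in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, such that $\Sigma-D$ is positive semidefinite and $\operatorname{tr}Q(\Sigma-D)Q=O(\sqrt m)$.
- **A3.** The empirical distribution of the $\sigma_j$ converges weakly to a distribution $H$.

For $p,q\in[0,1]$, define the angle

$$\Theta(p,q)=2\arcsin\sqrt{\frac{pq}{(1-p)(1-q)}}\quad\text{if }p+q<1,$$

and let $\Theta(p,q)=\infty$ otherwise. An *allocation* is a pair of measurable functions $p(\sigma),q(\sigma)\in[0,1]$ with $\int p\,dH\le\epsilon_0$ and $\int q\,dH\le\epsilon_1$. It specifies how DIF is spread over items of different precision under the two hypotheses. Let

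$$r^*=\sup\big\{r:\text{some allocation has }\sigma\,\Theta(p(\sigma),q(\sigma))\ge r\text{ for }H\text{-almost all }\sigma\big\}.$$

**Theorem 2.** *Assume A1–A3, and let $d=r/\sqrt{n\log m}$ with $r>0$ fixed and $n$ arbitrary. As $m\to\infty$,*

$$R(d)\to1\ \text{ if }r<r^*,\qquad R(d)\to0\ \text{ if }r>r^* .$$

*If $H$ is concentrated at $\sigma$, then $r^*=\sigma\,\Theta(\epsilon_0,\epsilon_1)$. If $\epsilon_0=\epsilon_1=\epsilon$, then $r^*$ is the unique solution of*

$$\int\frac{S_r(\sigma)}{1+S_r(\sigma)}\,dH(\sigma)=\epsilon,\qquad S_r(\sigma)=\sin\min\Big(\frac r{2\sigma},\frac\pi2\Big).\tag{2}$$

Below the boundary, no test is asymptotically better than guessing in the worst case. Adding items helps very slowly: squaring $m$ has the same effect as doubling $n$. In the least favorable patterns, most items with DIF have effects much smaller than their standard errors, so item-by-item analyses would not reveal them.

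Exchangeable errors clearly satisfy A2. In the 2PL, the estimates are dependent in a more complicated way because the trait is unobserved. The next result shows that this dependence does not move the boundary.

**Theorem 3.** *Suppose that all $(a_{gj},b_{gj})$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$, and that the group proportions $n_g/n$ are bounded away from zero. Let $\Sigma$ be the asymptotic covariance matrix of $\hat{\boldsymbol\delta}$ under marginal maximum likelihood, at a parameter value without DIF. For large $m$, the information matrices are nonsingular and A2 holds. Moreover, $\sigma_j^2$ can be taken as the asymptotic variance that $\hat\delta_j$ would have if $\theta$ were observed.*

Thus $r^*$ can be computed from ordinary logistic regression variances. Assumption A3 holds almost surely, for example, when the items are sampled independently from a pool.

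## 5 A test that attains the boundary

Let $\mathbf e=\sqrt n\,Q\hat{\boldsymbol\delta}$ denote the residuals from the naive estimate. They have means $\sqrt n(c_j-\Delta)$ and covariance matrix $C=Q\Sigma Q$. Choose $\eta>0$ and group the items into strata of similar precision:

$$B_\ell=\{j:(\ell-1)\eta<\sqrt{C_{jj}}\le\ell\eta\},\qquad w_\ell=|B_\ell|/m,\qquad \ell=1,2,\dots$$

For $m\ge3$, put $\tau^2=\log m-\sqrt{\log m}$ and $\omega_\ell=\tau/(\ell\eta)$. For $0\le u\le1$, define

$$\hat\phi_\ell(u)=\frac1m\sum_{j\in B_\ell}\exp\big(\mathrm iu\omega_\ell e_j+u^2\omega_\ell^2C_{jj}/2\big).$$

Let $\mathbb D(p)$ be the closed complex disc with center $1-p$ and radius $p$. If a proportion $p_\ell$ of stratum $\ell$ has DIF, then

$$e^{\mathrm iu\omega_\ell\sqrt n\Delta}\,E\hat\phi_\ell(u)=\frac1m\sum_{j\in B_\ell}e^{\mathrm iu\omega_\ell\sqrt nc_j}\in w_\ell\mathbb D(p_\ell).\tag{3}$$

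This is a stratified form of the condition used for estimation by Kotekal and Gao (2024) and for confidence intervals by Wang et al. (2026). The misfit of a candidate value $t$ of $\Delta$ is

$$T(t)=\min_{\mathbf p}\sum_\ell\int_0^1\operatorname{dist}^2\big(e^{\mathrm iu\omega_\ell\sqrt nt}\hat\phi_\ell(u),\,w_\ell\mathbb D(p_\ell)\big)\,du,$$

where $0\le p_\ell\le1$ and $\sum_\ell w_\ell p_\ell\le s_0/m$. Finally, let

$$V=\frac1{m^2}\sum_\ell\sum_{j,k\in B_\ell}\big(e^{\omega_\ell^2|C_{jk}|}-1\big),\qquad \mathcal C=\{t:T(t)\le V/\alpha\}.$$

The test rejects $H_0$ when $0\notin\mathcal C$.

**Theorem 4.** *(a) For every $m\ge3$, $n$, and $\Sigma$, if at most $s_0$ items have DIF, then $\Pr(\Delta\in\mathcal C)\ge1-\alpha$.*

*(b) Under A1–A3, $V\to0$. Suppose also that $V/\alpha\to0$, that no multiple of $\eta$ is an atom of $H$, and that $r>(1+\eta/\sigma_-)r^*$. Then, with probability tending to one uniformly over patterns in which at most $s_1$ items have DIF, every $t\in\mathcal C$ satisfies $|t-\Delta|<r/\sqrt{n\log m}$.*

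The procedure does not use $s_1$, so for small $\eta$ it approaches the boundary for every $\epsilon_1$ simultaneously. It also yields an optimal point estimate.

**Corollary 1.** *Assume A1–A3 with $s_0=s_1$, and write $\epsilon$ for the common proportion. Over patterns in which at most $s_0$ items have DIF, the quantity*

$$\inf_{\tilde\Delta}\ \sup\ \Pr\big(|\tilde\Delta-\Delta|\ge r/\sqrt{n\log m}\big)$$

*tends to zero if $r>r^*/2$, and has lower limit at least $1/2$ if $r<r^*/2$. When $\Sigma=\sigma^2I$, the same holds for estimation of $\delta_0$, with*

$$r^*/2=\sigma\arcsin\frac{\epsilon}{1-\epsilon}.$$

The last case, with $n=1$, is the known-variance model of Kotekal and Gao (2024). The corollary supplies the constant in their rate for every fixed $0<\epsilon<1/2$.

## 6 Numerical illustration

The values in this section are computed from the theorems. Table 1 gives the detection boundary for items of equal precision.

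**Table 1.** Smallest detectable $|\Delta|$, in units of $\sigma/\sqrt{n\log m}$

| DIF allowed under $H_0$ | $\epsilon_1=.10$ | $\epsilon_1=.25$ | $\epsilon_1=.45$ |
|---|---|---|---|
| $\epsilon_0=.10$ | 0.22 | 0.39 | 0.61 |
| $\epsilon_0=.25$ | 0.39 | 0.68 | 1.10 |
| $\epsilon_0=.45$ | 0.61 | 1.10 | 1.92 |
| $\epsilon_0=.70$ | 1.07 | 2.16 | not testable |

The last row shows that a test can remain valid when most items have cancelling DIF, and still detect DTF produced by fewer items.

Halpin's simulations use $m=20$. Suppose that validity is required whenever fewer than half of the items have DIF ($s_0=9$), and that power is evaluated at $s_1=5$. By Theorem 1, the known-pattern exponent is $39/7\approx5.6$ times the best feasible one. In the limit of small error rates, any valid test therefore needs at least about 5.6 times as many respondents to give the same worst-case guarantee.

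## 7 Conclusion

This paper has determined the cost of including DIF cancellation in the null hypothesis of no DTF. With a fixed number of items and exchangeable errors, it is equivalent to $s_0-1$ additional items with DIF. With many items, the smallest detectable effect is $r^*/\sqrt{n\log m}$.

Several limitations remain. The results are for model (1), so their application to the 2PL takes $n\to\infty$ before $m\to\infty$, and they do not cover procedures that also use slope ratios to recognize invariant items. Unlike Kotekal and Gao (2024) and Wang et al. (2026), the paper does not treat vanishing proportions or unknown variances. Finally, the critical value in Section 5 is too conservative for assessments of ordinary length, where the distance test of Section 3 is more suitable. Sharper calibration is a topic for future research.

## 8 Appendix

Except in Sections 8.2 and 8.4, the data are rescaled so that $n=1$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to positive constants that do not depend on $m$.

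### 8.1 Proof of Proposition 1

The estimate $\hat\delta_R$ maximizes $m^{-1}\sum_jf(\hat\delta_j-t)$ over $t$, where $f(x)=(1-x^2/k^2)_+^3$. The Wald statistic divides $m^{-1}\sum_j\hat\delta_j-\hat\delta_R$ by the square root of $\sigma^2\sum_j(1/m-v_j)^2$. Here the $v_j$ sum to one and are proportional to $\psi'_+(\hat\delta_j-\hat\delta_R)$, where $\psi'_+\le1$ is the positive part of the derivative of the bi-square function. The statistic is shift invariant, so we may take $\delta_0=0$ and $\kappa=0$.

Let $g(t)=Ef(\sigma Z-t)$ with $Z\sim N(0,1)$. Since $f$ is symmetric and unimodal, $g'(0)=0$ and $g'(-1)>0$. Also, $g'$ is bounded. Choose a positive integer $M$ with $Mg'(-1)+g'(M)>0$, and choose $\epsilon>0$ with $(M+1)\epsilon<\epsilon_0$. Give $\lfloor\epsilon m\rfloor$ items the effect $-M$ and $M\lfloor\epsilon m\rfloor$ items the effect $1$. This pattern belongs to $H_0$ for large $m$.

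Because $f$ has bounded variation, the Glivenko–Cantelli theorem shows that the objective converges uniformly in probability to

$$\{1-(M+1)\epsilon\}g(t)+M\epsilon\,g(t-1)+\epsilon\,g(t+M).$$

This positive function vanishes at infinity and has positive derivative at zero. Hence $|\hat\delta_R|$ is bounded away from zero and infinity with probability tending to one, whereas the naive estimate tends to zero.

The same uniform convergence, applied to $\psi'_+$, gives $\sum_j\psi'_+(\hat\delta_j-\hat\delta_R)\gtrsim m$ with probability tending to one. Therefore $\sum_j(1/m-v_j)^2\le\max_jv_j=O_p(1/m)$, and the statistic diverges. $\square$

### 8.2 Proof of Theorem 1

Suppose $s_0+s_1>m$. Set $m-s_0$ coordinates to $0$ and $m-s_1$ others to $-d$. At least one coordinate remains, so the total can be made zero. This vector belongs to $H_0$ with $\delta_0=0$ and to $H_1$ with $\delta_0=-d$. Hence $R(d)=1$.

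Now suppose $s_0+s_1\le m$. We show that the Euclidean distance $\Lambda$ between the hypotheses satisfies $\Lambda^2=d^2m(m-s)/s$. Both hypotheses are shift invariant, so it suffices to consider vectors that sum to zero. Such a null vector $\mathbf y$ vanishes off a set $S_0$ of size $s_0$. Such an alternative $\mathbf x$ equals $-\Delta$ off a set $S_1$ of size $s_1$. Put $\mathbf h=\mathbf x-\mathbf y$.

If $S_0$ and $S_1$ overlap, then $h_j=-\Delta$ on at least $m-s$ coordinates. If they are disjoint, then $\mathbf y$ sums to zero off $S_1$, so $\mathbf h$ averages $-\Delta$ over those $m-s_1\ge m-s$ coordinates. By Cauchy–Schwarz, a zero-sum vector that averages $-\Delta$ over $k<m$ coordinates has squared norm at least $\Delta^2km/(m-k)$. This bound increases with $k$, so $\Lambda^2\ge d^2m(m-s)/s$.

For equality, let $S_0\cap S_1=\{1\}$. Take $h_j=d(m-s)/s$ on $S_0\cup S_1$ and $h_j=-d$ elsewhere. Set $y_j=-d-h_j$ on $S_0\setminus\{1\}$, set $y_j=0$ off $S_0$, and choose $y_1$ so that $\mathbf y$ sums to zero. Then $\mathbf y\in H_0$ and $\mathbf y+\mathbf h\in H_1$.

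Reject when $\hat{\boldsymbol\delta}$ is farther than $\Lambda/2$ from $H_0$. Each error rate is at most $\Pr(|Q(\hat{\boldsymbol\delta}-\boldsymbol\delta)|\ge\Lambda/2)$, which tends to zero. For exchangeable errors, this test and the two-point problem at the closest pair give

$$2\Phi\Big(-\frac{\sqrt n\Lambda}{2\sigma}\Big)\le R(d)\le2\Pr\Big(\chi^2_{m-1}\ge\frac{n\Lambda^2}{4\sigma^2}\Big).$$

Both sides equal $\exp\{-n\Lambda^2/(8\sigma^2)+o(n)\}$. $\square$

### 8.3 Proof of Theorem 2

The case $r>r^*$ follows from Theorem 4, with $\eta$ small and $\alpha=\sqrt V$. This section derives the two formulas for $r^*$ and proves the lower bound.

For $x>0$ and $S=\sin\{\min(x,\pi)/2\}$, the definition of $\Theta$ gives

$$\Theta(p,q)\ge x\iff(1-S^2)pq+S^2(p+q)\ge S^2.\tag{4}$$

This region of the unit square is symmetric and convex. Indeed, it is $p+q\ge1$ when $S=1$, and otherwise it is $(p+k)(q+k)\ge k+k^2$ with $k=S^2/(1-S^2)$.

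The formula for a one-point $H$ follows from the monotonicity of $\Theta$. If $\epsilon_0=\epsilon_1$, both $p$ and $q$ may be replaced by their average, and (4) becomes $p\ge S/(1+S)$. This proves (2), whose left side is continuous in $r$ and increases strictly from $0$ until it reaches $1/2$.

The lower bound uses the standard method of comparing two priors (e.g., Lepski et al., 1999). They are obtained from an interpolation formula of the kind used to prove Bernstein's inequality (see Boas, 1954, chap. 11). Write $h^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$ for the squared Hellinger distance.

**Lemma 1.** *If $0<\vartheta\le\Theta(p,q)$ with $\vartheta$ finite, there are distributions $G_0,G_1$ and a constant $K$ such that $G_0\{0\}\ge1-p$, $G_1\{\vartheta\}\ge1-q$, and*

$$h^2\big(G_0*N(0,\lambda^2),\,G_1*N(0,\lambda^2)\big)\le Ke^{-\lambda^2}\quad\text{for all }\lambda\ge1 .$$

**Proof of Lemma 1.** If $p+q\ge1$, let both distributions put mass $1-p$ at $0$ and mass $p$ at $\vartheta$. Otherwise $p,q>0$ and $\vartheta<\pi$. For $\varphi\in(0,\pi-\vartheta)$, define

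$$x_k=k\pi-\varphi,\qquad \mu_k=\frac{\vartheta}{x_k(x_k-\vartheta)}=\frac1{x_k-\vartheta}-\frac1{x_k},\qquad k\in\mathbb Z .$$

No $x_k$ lies in $[0,\vartheta]$, so every $\mu_k$ is positive. Before normalization, the two distributions are as follows.

- $G_0$ has mass $1/\sin\varphi$ at $0$, and mass $\mu_k$ at $x_k$ for odd $k$.
- $G_1$ has mass $1/\sin(\varphi+\vartheta)$ at $\vartheta$, and mass $\mu_k$ at $x_k$ for even $k$.

Put $u=\varphi/2$, $v=(\varphi+\vartheta)/2$, and $S=\sin(\vartheta/2)$. The partial fraction expansion of the cotangent gives

$$\sum_{k\text{ odd}}\mu_k=\frac{\tan v-\tan u}2=\frac S{2\cos u\cos v},\qquad \sum_{k\text{ even}}\mu_k=\frac{\cot u-\cot v}2=\frac S{2\sin u\sin v}.$$

It follows that both measures have total mass $Z=\cos(\vartheta/2)/(2\sin u\cos v)$. After dividing by $Z$,

$$\frac{1-G_0\{0\}}{G_0\{0\}}=S\,\frac{\sin u}{\cos v},\qquad \frac{1-G_1\{\vartheta\}}{G_1\{\vartheta\}}=S\,\frac{\cos v}{\sin u}.$$

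As $\varphi$ varies, $\sin u/\cos v$ covers $(0,\infty)$. Choose $\varphi$ so that the first odds equal $p/(1-p)$. The second odds are then $S^2(1-p)/p$, which is at most $q/(1-q)$ because $\vartheta\le\Theta(p,q)$.

Let $g_\lambda$ be the $N(0,\lambda^2)$ density, and let $f_0,f_1$ be the two mixture densities. For real $x$, the residues of

$$z\mapsto\frac{\vartheta\,g_\lambda(x-z)}{z(z-\vartheta)\sin(z+\varphi)}$$

sum to $Z\{f_1(x)-f_0(x)\}$. Integrate around the strip $|\operatorname{Im}z|\le\lambda^2$. Vertical sides placed midway between the $x_k$ contribute nothing in the limit. At $z=y\pm\mathrm i\lambda^2$,

$$|g_\lambda(x-z)|=g_\lambda(x-y)e^{\lambda^2/2},\qquad|\sin(z+\varphi)|\ge\sinh\lambda^2,\qquad|z(z-\vartheta)|\gtrsim y^2+\lambda^2 .$$

Here and below, the constants do not depend on $x$ or $\lambda$. Using $x^2+\lambda^2\le2(y^2+\lambda^2)\{1+(x-y)^2/\lambda^2\}$, we obtain

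$$|f_1(x)-f_0(x)|\lesssim e^{-\lambda^2/2}\int\frac{g_\lambda(x-y)}{y^2+\lambda^2}\,dy\lesssim\frac{e^{-\lambda^2/2}}{x^2+\lambda^2}.$$

On the other hand, at least $\lambda$ of the points $x_k$ lie within $\pi\lambda$ of $x$. Each has $g_\lambda(x-x_k)\gtrsim1/\lambda$ and $\mu_k\gtrsim1/(x^2+\lambda^2)$. Thus $f_0(x)+f_1(x)\gtrsim1/(x^2+\lambda^2)$, and

$$h^2(f_0,f_1)\le\int\frac{(f_1-f_0)^2}{f_0+f_1}\lesssim e^{-\lambda^2}.\qquad\square$$

**Proof of the lower bound.** Fix $r<r_1<r_2<r_3<r^*$, and take an allocation that achieves $r_3$.

*Step 1: Discretize the allocation.* Partition $[\sigma_-,\sigma_+]$ into finitely many intervals $I_\ell$ whose endpoints have ratio at most $r_3/r_2$. Choose the interior cut points to avoid the atoms of $H$. Let $\underline\sigma_\ell$ be the left endpoint of $I_\ell$. Let $(p_\ell,q_\ell)$ be the $H$-average of the allocation over $I_\ell$, or $(1,1)$ if $H(I_\ell)=0$. By convexity of (4), $\Theta(p_\ell,q_\ell)\ge r_2/\underline\sigma_\ell$.

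By A1, some interval of positive mass has $p_\ell+q_\ell<1$. There both numbers are positive and $\Theta$ is continuous. Decreasing them slightly, we arrange that

$$\Theta(p_\ell,q_\ell)\ge\vartheta_\ell:=r_1/\underline\sigma_\ell\ \text{ for all }\ell,\qquad \sum_\ell H(I_\ell)p_\ell<\epsilon_0,\qquad\sum_\ell H(I_\ell)q_\ell<\epsilon_1 .$$

Let $G_{\ell0},G_{\ell1}$ be given by Lemma 1 for $(p_\ell,q_\ell,\vartheta_\ell)$.

*Step 2: Impose exact cancellation.* Fix a large integer $B$. Divide the items into blocks, each with $B^2$ free items and $B$ balancing items. Set $\delta_j=0$ for the bounded number of items left over.

Under prior $i\in\{0,1\}$, a free item with $\sigma_j\in I_\ell$ receives $\delta_j=d\xi_j/\vartheta_\ell$, where the $\xi_j\sim G_{\ell i}$ are independent. Each balancing item receives $-1/B$ times the sum of the free values in its block. Thus $\sum_j\delta_j=0$ always.

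Take $\delta_0=0$ under prior 0, so that $\Delta=0$. Take $\delta_0=d$ under prior 1, so that $\Delta=-d$. Balancing items make up a proportion at most $1/(B+1)$. For large $B$, Step 1 and Chebyshev's inequality therefore show that prior $i$ gives $H_i$ probability tending to one.

*Step 3: Compare the distributions of the data.* We may assume $\Sigma=D$, since adding independent $N(0,\Sigma-D)$ noise cannot increase their distance. The blocks are then independent.

Within a block, change the priors of the free items one at a time. Given the other free values, the block is normal with a fixed mean vector plus $\delta_j\mathbf z$. Here $\mathbf z$ equals $1$ at item $j$, $-1/B$ at the balancing items, and zero elsewhere. A sufficient statistic for $\xi_j$ is distributed as $N(\xi_j,\lambda^2)$, where

$$\lambda^2=\frac{\vartheta_\ell^2}{d^2\,\mathbf z^\top D^{-1}\mathbf z}\ge\frac{(r_1/r)^2\log m}{1+\sigma_+^2/(B\sigma_-^2)}\ge(1+\gamma)\log m$$

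for some $\gamma>0$, once $B$ is large enough.

By Lemma 1 and the joint convexity of $h^2$, each change has squared Hellinger distance $O(m^{-1-\gamma})$. Since $B$ is fixed, the triangle inequality gives the same order for a whole block. Subadditivity over independent blocks gives $O(m^{-\gamma})$ for all of the data. The total variation distance therefore tends to zero, and together with Step 2 this gives $R(d)\to1$. $\square$

### 8.4 Proof of Theorem 3

Consider one group and omit its subscript. Let $Y_j$ be the item responses and $W_j=P_j(1-P_j)$. Identify a direction $v\in\mathbb R^{2m}$ in the item parameters with the affine functions $v_j(\theta)$ that it adds to the logits. If $\theta$ is observed, the score in this direction is

$$U_v=\sum_jv_j(\theta)\{Y_j-P_j(\theta)\}.$$

The complete and marginal information matrices, $\mathcal J$ and $\mathcal I$, satisfy

$$v^\top\mathcal Jv=EU_v^2,\qquad\|v\|_{\mathcal I}^2:=v^\top\mathcal Iv=E\{E(U_v\mid Y)^2\}.$$

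Thus $\mathcal J-\mathcal I$ is positive semidefinite. The matrix $\mathcal J$ is block diagonal, with eigenvalues bounded away from zero and infinity. For any function $S$ of the responses, $E(U_vS)$ is the derivative of $ES$ in direction $v$, and

$$|E(U_vS)|\le\|v\|_{\mathcal I}\,(ES^2)^{1/2}.\tag{5}$$

Let $\mathcal A$ consist of the directions $v_j(\theta)=a_j(\zeta_0+\zeta_1\theta)$, which shift and rescale the trait. Write $v^\perp$ for the component of $v$ orthogonal to $\mathcal A$.

**Lemma 2.** *For large $m$, $\mathcal I$ is nonsingular, $\operatorname{tr}(\mathcal J-\mathcal I)\le m^{o(1)}$, and $|v^\perp|\lesssim\|v\|_{\mathcal I}$ for all $v$.*

**Proof of Lemma 2.** *Step 1: The trace.* Let $\bar Y$ and $\bar P$ denote averages over items, and put $A=\sqrt{10\log m}$. Let $\hat\theta$ minimize $|\bar P(t)-\bar Y|$ over $[-A,A]$. On this interval, $\bar P'\ge m^{-o(1)}$. For $|\theta|\le A$, we also have $|\bar P(\hat\theta)-\bar P(\theta)|\le|\bar Y-\bar P(\theta)|$, and the right side has fourth moment $O(m^{-2})$. For $|\theta|>A$, use $|\hat\theta-\theta|\le2|\theta|$ and the normal tail. Together these give

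$$E(\hat\theta-\theta)^4\le m^{-2+o(1)}.\tag{6}$$

The item scores $U_j(t)=\{Y_j-P_j(t)\}(t,1)^\top$ are uniformly Lipschitz in $t$. Since conditional expectation is the best predictor,

$$\operatorname{tr}(\mathcal J-\mathcal I)=\sum_jE\big|U_j(\theta)-E\{U_j(\theta)\mid Y\}\big|^2\le\sum_jE|U_j(\theta)-U_j(\hat\theta)|^2\le m^{o(1)}.$$

*Step 2: Directions orthogonal to $\mathcal A$.* Let $v\perp\mathcal A$ with $|v|=1$, so that $\sum_ja_jv_j(t)=0$ for all $t$. Fix a smooth nonzero function $\chi\ge0$ supported on $[-1,1]$. Define

$$\beta=\frac{\sum_ja_jW_jv_j}{\sum_ja_j^2W_j},\qquad u_j=\chi\cdot(v_j-a_j\beta),\qquad F(t)=\sum_ju_j(t)\{Y_j-P_j(t)\}.$$

On $[-1,1]$, $\beta$ and its first two derivatives are $O(m^{-1/2})$. Hence $\sum_j\{u_j^2+(u_j')^2+(u_j'')^2\}\lesssim1$ uniformly in $t$.

By construction $\sum_ju_jP_j'=0$, so $F'=\sum_ju_j'(Y_j-P_j)$. Local independence then gives $EF(\theta)^2\lesssim1$ and $EF'(\theta)^4\lesssim1$, and Cauchy–Schwarz gives $|F''|\lesssim\sqrt m$. By Taylor's theorem and (6),

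$$E\{F(\hat\theta)-F(\theta)\}^2\le m^{-1+o(1)}.$$

Moreover,

$$E\{U_vF(\theta)\}=E\Big\{\chi\sum_jW_j(v_j-a_j\beta)^2\Big\}\gtrsim E\Big\{\chi\sum_jv_j^2\Big\}\gtrsim1 .$$

The first inequality uses $W_j\gtrsim1$ on $[-1,1]$ and $\sum_ja_jv_j=0$. Applying (5) with $S=F(\hat\theta)$ gives $\|v\|_{\mathcal I}\gtrsim1$.

*Step 3: General directions.* Let the component of $v$ in $\mathcal A$ have coefficients $\zeta=(\zeta_0,\zeta_1)$. Moving in that direction is equivalent to changing the mean and standard deviation of $\theta$. The responses carry no more information about these than $\theta$ does, so $\|v-v^\perp\|_{\mathcal I}^2\le\zeta_0^2+2\zeta_1^2$.

Since $E(\bar Y^2\mid\theta)=\bar P^2+m^{-2}\sum_jW_j$, the derivatives of $E\bar Y$ and $E\bar Y^2/2$ in direction $v$ are

$$E\{(\zeta_0+\zeta_1\theta)\bar P'\}\quad\text{and}\quad E\{(\zeta_0+\zeta_1\theta)\bar P\bar P'\},$$

up to errors $O(|v^\perp|/\sqrt m+|\zeta|/m)$. This linear map of $\zeta$ has bounded entries. With $\tilde\theta$ an independent copy of $\theta$, its determinant is

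$$\tfrac12E\big[(\theta-\tilde\theta)\{\bar P(\theta)-\bar P(\tilde\theta)\}\bar P'(\theta)\bar P'(\tilde\theta)\big]\gtrsim1 .$$

Therefore (5) gives $|\zeta|\lesssim\|v\|_{\mathcal I}+|v^\perp|/\sqrt m$ for large $m$. Combining this with Step 2,

$$|v^\perp|\lesssim\|v^\perp\|_{\mathcal I}\le\|v\|_{\mathcal I}+\sqrt2|\zeta|\lesssim\|v\|_{\mathcal I}+|v^\perp|/\sqrt m .$$

Hence $|v^\perp|+|\zeta|\lesssim\|v\|_{\mathcal I}$ for large $m$, which also proves nonsingularity. $\square$

To finish the theorem, let $L_g$ be the Jacobian of $\boldsymbol\delta$ with respect to the parameters of group $g$. Then

$$\Sigma=\sum_g\frac n{n_g}L_g\mathcal I_g^{-1}L_g^\top,\qquad D:=\sum_g\frac n{n_g}L_g\mathcal J_g^{-1}L_g^\top .$$

Row $j$ of $L_g$ involves only item $j$, and its norm is bounded away from zero and infinity. Thus $D$ is diagonal with the required bounds, and $\Sigma-D$ is positive semidefinite.

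Again omit $g$. Directions in $\mathcal A$ preserve the absence of DIF, so they change all $\delta_j$ equally. Consequently $|QLv|=|QLv^\perp|\lesssim\|v\|_{\mathcal I}$. Choose a basis $v^{(k)}$ that is orthonormal for $\mathcal J$ and orthogonal for $\mathcal I$, and put $\lambda_k=\|v^{(k)}\|_{\mathcal I}^2\in(0,1]$. Then

$$\operatorname{tr}QL(\mathcal I^{-1}-\mathcal J^{-1})L^\top Q=\sum_k\frac{1-\lambda_k}{\lambda_k}|QLv^{(k)}|^2\lesssim\sum_k(1-\lambda_k)=\operatorname{tr}\mathcal J^{-1}(\mathcal J-\mathcal I)\le m^{o(1)}.$$

This establishes A2. $\square$

### 8.5 Proof of Theorem 4 and Corollary 1

**Coverage.** Let $N=\sum_\ell\int_0^1|\hat\phi_\ell-E\hat\phi_\ell|^2du$. The covariance of the exponentials for items $j$ and $k$ in $\hat\phi_\ell(u)$ has modulus

$$|\exp(u^2\omega_\ell^2C_{jk})-1|\le\exp(\omega_\ell^2|C_{jk}|)-1 .$$

Hence $EN\le V$, whatever the DIF pattern. If at most $s_0$ items have DIF, (3) gives $T(\Delta)\le N$. Markov's inequality proves part (a).

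**Convergence of $V$.** By A2, $C_{jj}\gtrsim1$ and

$$\|C\|_F\le\|D\|_F+\operatorname{tr}Q(\Sigma-D)Q=O(\sqrt m).$$

The correlations $\rho_{jk}$ of the residuals therefore satisfy $\sum_{j,k}\rho_{jk}^2=O(m)$. Within a stratum, $\omega_\ell^2|C_{jk}|\le\tau^2|\rho_{jk}|$. Since $e^{\tau^2x}-1\le\tau^2x+e^{\tau^2}x^2$ on $[0,1]$, it follows that

$$V=O\big(\tau^2/\sqrt m+e^{\tau^2}/m\big)\to0 .$$

**Lemma 3.** *Under the conditions of Theorem 4(b), there is $\gamma>0$ with the following property for large $m$. If $|t|\ge r/\sqrt{\log m}$, and $p_\ell,q_\ell\in[0,1]$ satisfy $\sum w_\ell p_\ell\le s_0/m$ and $\sum w_\ell q_\ell\le s_1/m$, then*

$$\sum_\ell w_\ell^2\int_0^1\operatorname{dist}^2\big(\mathbb D(p_\ell),e^{\mathrm iu\omega_\ell t}\mathbb D(q_\ell)\big)\,du\ge\gamma .$$

**Proof of Lemma 3.** The distance between $\mathbb D(p)$ and $e^{\mathrm ix}\mathbb D(q)$ is

$$\Big\{\sqrt{(p-q)^2+4(1-p)(1-q)\sin^2(x/2)}-p-q\Big\}_+ .\tag{7}$$

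For $|x|\le\pi$, it is positive exactly when $|x|>\Theta(p,q)$.

Assumption A2 gives $\sum_j|C_{jj}-\sigma_j^2|=O(\sqrt m)$. Hence $w_\ell\to H(I_\ell)$, where $I_\ell=((\ell-1)\eta,\ell\eta]$. Only finitely many of these limits are positive.

Suppose that the sum in the lemma tends to zero along a subsequence. Pass to a further subsequence on which $(p_\ell,q_\ell)\to(\bar p_\ell,\bar q_\ell)$ for those finitely many strata. The limits define an allocation. Since $r'=r/(1+\eta/\sigma_-)$ exceeds $r^*$, some $I_\ell$ of positive mass contains a point $\sigma\ge\sigma_-$ with $\sigma\Theta(\bar p_\ell,\bar q_\ell)<r'$. Because $\ell\eta\le\sigma(1+\eta/\sigma_-)$, we can choose

$$\Theta(\bar p_\ell,\bar q_\ell)<x_1<x_2<\min\{\pi,\ r/(\ell\eta)\}.$$

For large $m$, we have $\omega_\ell|t|\ge x_2$. Also, (7) at $(p_\ell,q_\ell)$ is bounded away from zero whenever $x\bmod2\pi\in[x_1,2\pi-x_1]$. Such $x$ occupy a proportion of $[0,y]$ that is bounded away from zero over all $y\ge x_2$. The $\ell$th term of the sum is therefore bounded away from zero, which is a contradiction. $\square$

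**Proof of part (b).** Let $q_\ell$ be the true DIF proportions, and let $p_\ell$ attain $T(t)$. Measure distance in $L^2$ over $u$ and $\ell$. The function $e^{\mathrm iu\omega_\ell t}\hat\phi_\ell(u)$ lies within $\sqrt{T(t)}$ of the discs $w_\ell\mathbb D(p_\ell)$. By (3), it lies within $\sqrt N$ of the discs $e^{\mathrm iu\omega_\ell(t-\Delta)}w_\ell\mathbb D(q_\ell)$. Lemma 3 and the triangle inequality give

$$\sqrt{T(t)}\ge\sqrt\gamma-\sqrt N\qquad\text{whenever }|t-\Delta|\ge r/\sqrt{\log m}.$$

Since $\Pr(N>\gamma/4)\le4V/\gamma\to0$ and $V/\alpha\to0$, all such $t$ are excluded from $\mathcal C$ with probability tending to one, uniformly. $\square$

**Proof of Corollary 1.** Suppose $r>r^*/2$. Take $\alpha=\sqrt V$, and choose $r'$ and an admissible $\eta$ with $(1+\eta/\sigma_-)r^*<r'<2r$. The preceding triangle inequality, applied to two candidate values, gives $\sqrt{T(t)}+\sqrt{T(t')}\ge\sqrt\gamma$ whenever $|t-t'|\ge r'/\sqrt{\log m}$. Hence $\mathcal C$ has diameter at most $r'/\sqrt{\log m}$ for large $m$. It contains $\Delta$ with probability tending to one, so the midpoint of its range has the required accuracy.

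Conversely, any estimator yields the test that rejects when $|\tilde\Delta|\ge r/\sqrt{\log m}$. Its worst-case probability of an error of that size is therefore at least $R(2r/\sqrt{\log m})/2$. By Theorem 2, this tends to $1/2$ when $2r<r^*$.

Finally, $\delta_0+\Delta=m^{-1}\sum_j\delta_j$. When $\Sigma=\sigma^2I$, the naive estimate recovers this sum with error $O_p(m^{-1/2})$, so $\delta_0$ and $\Delta$ have the same threshold. $\square$

## References

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T., & Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38, 100–145.

Chalmers, R. P., Counsell, A., & Flora, D. B. (2016). It might not make a big DIF: Improved differential test functioning statistics that account for sampling variability. *Educational and Psychological Measurement*, 76, 114–140.

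Guo, Z. (2023). Causal inference with invalid instruments: Post-selection problems and a solution using searching and sampling. *Journal of the Royal Statistical Society, Series B*, 85, 959–985.

Halpin, P. F. (2024a). Differential item functioning via robust scaling. *Psychometrika*, 89, 796–821.

Halpin, P. F. (2024b). Differential test functioning via robust scaling. arXiv:2409.03502.

Kotekal, S., & Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Kotekal, S., & Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Leeb, H., & Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21, 21–59.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

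Raju, N. S., van der Linden, W. J., & Fleer, P. F. (1995). IRT-based internal measures of differential functioning of items and tests. *Applied Psychological Measurement*, 19, 353–368.

Wang, Q., Chai, S., & Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
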